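# DISCOUNTED MARKOVIAN DECISION PROCESSES ON GENERAL STATE SPACES: AN EXACT REDUCTION TO STATIONARY POLICIES WITHOUT GROWTH CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Discounted Markov decision processes with Borel state and action spaces are studied under the sole assumption that every policy has a return, meaning that its series of expected discounted rewards converges. Expected total gains and losses may both be infinite. It is shown that the return nevertheless depends on the policy only through its occupation measure. From a given initial state, every policy earns exactly as much as one randomized stationary policy, for all such reward functions at once. For each reward function, it earns no more than some nonrandomized stationary policy. These results extend to Markov renewal processes without a uniform condition on the transition times. If returns also exist at one larger discount factor, and the action sets are finite (or compact, with continuous data), then a stationary optimal policy exists, and policy improvement and successive approximations converge geometrically. This contains Harrison's theorem on unbounded rewards. Examples show which hypotheses cannot be relaxed.

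## 1. Introduction

Blackwell [2] established the basic theory of discounted dynamic programming with bounded rewards. Harrison [11] admitted unbounded rewards, for countably many states and finite action sets, by requiring that the expected absolute reward grow by at most a constant per period. He proved that all returns are finite, that some stationary policy is optimal, and that policy improvement and successive approximations are valid. A variant of his condition, imposed on signed rewards, appears in [11, section 4] and [12].

Later work has followed three main lines. The first retains contraction arguments. Lippman [17], Wessels [27], and van Nunen and Wessels [19] developed weighted supremum norms, allowing also a translation of the value space. Further developments include [14], [18], [20] and [23]. The second line assumes the *general convergence condition*, that the expected discounted sum of the positive parts of the rewards is finite under every policy. Within it lie the existence theory of Schäl [24] and the theorems on stationary policies of van der Wal [25] and Feinberg [8]. See [9] for a survey and [7] for a related existence theorem. The third line writes the return as the integral of the reward against an occupation measure. This gives the most precise form of the sufficiency of stationary policies: every policy can be replaced, with no loss, by a randomized stationary one (Borkar [4], Altman [1]).

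The last argument rearranges a series, and it requires that the gains or the losses be integrable. Our main result is that its conclusion needs no such condition. If every policy has a return, then any two policies with the same occupation measure have the same return, even when the integral in question has the form ∞ − ∞. That return is moreover an average of returns of nonrandomized stationary policies. The state and action spaces are arbitrary Borel spaces, and no continuity is assumed. To our knowledge these statements were previously available only when the integral is defined, possibly after a translation.

The idea is as follows. A Markov policy consults a clock. We reset the clock at random whenever the state lies in a set \(B\), in a way that preserves the occupation measure. Taking \(B\) empty gives the original policy, and taking \(B\) to be the whole space gives a stationary one. We partition the state space into countably many cells so that adding one cell to \(B\) does not change the return. Baire's theorem on limits of continuous functions then shows that adding all of them does not change it either.

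Several auxiliary steps are known. The reduction to Markov policies is due to Derman and Strauch [6]. Lemma 1(b) is a version of Choquet's barycentric formula for affine functions of the first Baire class [21]. Lemma 7 combines the known description of extreme occupation measures ([4], [22]; see also [10]) with an integral representation of the kind given in [26]. Proofs are included in the form needed here.

Section 2 proves the reduction, and section 3 carries it over to Markov renewal processes. Section 4 obtains Harrison's conclusions from the existence of returns at a larger discount factor. Section 5 contains examples.

## 2. Discrete-Time Processes in Which Every Policy Has a Return

The state space \(S\) and action space \(A\) are Borel subsets of Polish spaces. The actions available in state \(s\) form a set \(A_s\), and \(\Gamma=\{(s,a):a\in A_s\}\) is Borel. The reward \(r:\Gamma\to\mathbb R\) is Borel, the law of motion \(p(\cdot|s,a)\) is a substochastic Borel kernel, and the discount factor satisfies \(0<\beta<1\).

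A *decision rule* is a Borel map \(f\) with \(f(s)\in A_s\). We assume that one exists and call it \(f_0\). A *randomized rule* is a Borel probability kernel \(\sigma\) with \(\sigma(A_s|s)=1\). A *policy* selects each action by a Borel kernel depending on the preceding states and actions and the current state. The stationary policies determined by \(f\) and \(\sigma\) are written \(f^\infty\) and \(\sigma^\infty\).

Procedures that consult private random variables will also be called policies. For a fixed initial distribution this adds nothing, since the law of each action can be replaced by its conditional law given the observed history.

We treat discounting as stopping. Put \(q=\beta p\), and let the states and actions \((X_k,A_k)\), \(k=0,1,\dots\), evolve according to \(q\), the missing mass being the probability of stopping. Let \(R_k=r(X_k,A_k)\), with \(R_k=0\) after stopping. For an initial distribution \(\nu\), the expected discounted reward over \(n\) periods is
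\[
V^n_\nu(\pi)=\sum_{k<n}E^\pi_\nu R_k .
\]
We write \(s\) in place of \(\nu\) when \(\nu\) is the unit mass at \(s\).

**Assumptions:** The reward is *summable from \(\nu\)* if, for every policy \(\pi\),

(i) \(E_\nu^\pi|R_k|<\infty\) for each \(k\), and

(ii) \(V^n_\nu(\pi)\) converges to a finite limit \(V_\nu(\pi)\).

It is *summable* if it is summable from every state. Throughout this section \(r\) is summable, and \(\nu\) is a distribution from which it is summable, for instance any unit mass.

The *occupation measure* of \(\pi\) from \(\nu\) is
\[
\mu_\pi(E)=\sum_{k\ge0}P_\nu^\pi\{(X_k,A_k)\in E\},\qquad E\subset\Gamma\ \text{Borel}.
\]
We abbreviate \(\mu_{\sigma^\infty}\) to \(\mu_\sigma\). For a measure \(\mu\) on \(\Gamma\), let \(\mu^S\) be its marginal on \(S\), and put \(\mu q(B)=\int q(B|s,a)\,d\mu\). Every occupation measure satisfies \(\mu^S=\nu+\mu q\).

The inequality \(\beta<1\) will be used in this section only through two facts:

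(F1) From every state, every policy stops with probability one.

(F2) The occupation measure of the given policy is finite.

**Lemma 1:**

a) \(D(s)=\sup_\pi\sup_n|V_s^n(\pi)|\) is finite for each \(s\).

b) Let the policies \(\pi_\omega\) depend in a jointly Borel way on a point \(\omega\) of a standard Borel probability space \((\Omega,\Theta)\). If \(\pi\) draws \(\omega\) and then follows \(\pi_\omega\), then \(V_\nu(\pi_\omega)\) is integrable and
\[
V_\nu(\pi)=\int V_\nu(\pi_\omega)\,\Theta(d\omega).
\]

**Proof:** a) Suppose that \(\sup_n|V_s^n(\pi_j)|\ge j\) for \(j=1,2,\dots\). For each probability vector \(\lambda\), the sum \(\sum_j\lambda_jV_s^n(\pi_j)\) is the \(n\)-period return of a policy. It converges absolutely by (i) and is bounded in \(n\) by (ii). Probability vectors span \(\ell^1\), so the sequences \((V^n_s(\pi_j))_j\) define a pointwise bounded family of continuous functionals on \(\ell^1\). The Banach–Steinhaus theorem gives \(\sup_{n,j}|V_s^n(\pi_j)|<\infty\), a contradiction.

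b) The functions \(h_n(\omega)=V^n_\nu(\pi_\omega)\) are integrable, by (i) applied to \(\pi\). If \(\Theta(E)>0\), then \(\Theta(E)^{-1}\int_Eh_n\,d\Theta\) is the \(n\)-period return of a policy and so has a finite limit. By the Vitali–Hahn–Saks theorem, a sequence in \(L^1(\Theta)\) whose integrals over every measurable set have finite limits is uniformly integrable [3, Theorem 4.5.6]. Since \(h_n(\omega)\to V_\nu(\pi_\omega)\) for each \(\omega\), the convergence holds in \(L^1(\Theta)\). Q.E.D.

**Lemma 2:** Let \(\mu\) be a finite measure on \(\Gamma\) with \(\mu^S=c\nu+\mu q\), where \(c\ge0\). Write \(\mu(ds,da)=\mu^S(ds)\sigma(da|s)\), with \(\sigma\) a randomized rule. Then \(\mu=c\mu_\sigma\).

**Proof:** Let \(q_\sigma\) be the transition kernel on \(S\) induced by \(q\) and \(\sigma\). Iteration gives
\[
\mu^S=c\sum_{k<n}\nu q_\sigma^k+\mu^Sq_\sigma^n.
\]
The mass of the last term tends to zero by (F1) and dominated convergence. Q.E.D.

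Now fix a policy \(\pi\), and put \(\mu=\mu_\pi\). Let \(\mu_j\) be the (subprobability) law of \((X_j,A_j)\). Choose randomized rules \(\kappa_j\) and Borel functions \(\lambda_j\ge0\) such that
\[
\mu_j(ds,da)=\mu_j^S(ds)\kappa_j(da|s),\qquad 
\mu_j^S(ds)=\lambda_j(s)\mu^S(ds),\qquad \sum_{j\ge0}\lambda_j\equiv1 .
\]
The randomized rule \(\sigma=\sum_j\lambda_j\kappa_j\) then satisfies \(\mu(ds,da)=\mu^S(ds)\sigma(da|s)\).

For each Borel set \(B\subset S\) we define a policy \(\pi_B\). It keeps a private clock with initial reading 0. In each period, on observing the state \(s\), it takes two steps.

1. If \(s\in B\), it replaces the reading by a fresh draw from \((\lambda_j(s))_{j\ge0}\).
2. If the reading is now \(j\), it draws an action from \(\kappa_j(\cdot|s)\) and advances the clock to \(j+1\).

By induction, \((X_j,A_j)\) has law \(\mu_j\) under \(\pi_\emptyset\). Under \(\pi_S\), every action is drawn from \(\sigma\), whatever the past. Hence
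\[
V_\nu(\pi_\emptyset)=V_\nu(\pi),\qquad V_\nu(\pi_S)=V_\nu(\sigma^\infty). \tag{1}
\]

Let \(m_k^B\) be the joint law under \(\pi_B\) of the state and the reading at time \(k\), just before step 1. Define a finite measure \(m\) on pairs \((s,j)\) by
\[
m(ds\times\{j\})=\mu_j^S(ds)=\lambda_j(s)\mu^S(ds).
\]

**Lemma 3:** For every Borel set \(B\), \(\ \sum_{k\ge0}m_k^B=m\).

**Proof:** Let \(\Lambda_B\) be the kernel on pairs \((s,j)\) that describes step 1. Let \(K\) describe step 2 followed by a transition under \(q\). Under \(m\), the conditional law of \(j\) given \(s\) is \((\lambda_j(s))_j\), so \(m\Lambda_B=m\). The relations \(\mu_0^S=\nu\) and \(\mu_{j+1}^S=\mu_jq\) give \(m=m_0^B+mK\). Therefore \(m=m_0^B+m\Lambda_BK\), and by iteration
\[
m=\sum_{k<n}m_k^B+m(\Lambda_BK)^n .
\]
Started from any pair \((s,j)\), the procedure is a policy from \(s\). By (F1) and dominated convergence, the mass of the last term tends to zero. Q.E.D.

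Let \(U_B^n(s,j)\) be the \(n\)-period return of the procedure \(\pi_B\) when it is started at step 2, in state \(s\), with reading \(j\). This function is Borel. It is the \(n\)-period return of a policy from \(s\), so it converges to a limit \(U_B(s,j)\), and \(|U_B^n(s,j)|\le D(s)\).

Consider the Borel functions \(s\mapsto\sup_{n,j}|U_B^n(s,j)|\), one for each \(B\). Their essential supremum with respect to \(\mu^S\) is the supremum \(D'\) of a countable subfamily. Thus \(D'\) is Borel, \(D'\le D<\infty\), and for each \(B\)
\[
\sup_{n,j}|U_B^n(s,j)|\le D'(s)\quad\text{for }\mu^S\text{-almost every }s. \tag{2}
\]
The cells \(S_i=\{i-1\le D'<i\}\), \(i=1,2,\dots\), partition \(S\). For a set \(I\) of positive integers, put \(B(I)=\bigcup_{i\in I}S_i\).

**Lemma 4:** If \(I\) and \(I'\) differ by a finite set, then \(V_\nu(\pi_{B(I)})=V_\nu(\pi_{B(I')})\).

**Proof:** Write \(B=B(I)\) and \(B'=B(I')\). Let \(\pi^k\) be the policy that uses \(B'\) in step 1 at times \(0,\dots,k-1\) and uses \(B\) thereafter. Then \(\pi^0=\pi_B\), and \(\pi^n\) agrees with \(\pi_{B'}\) for \(n\) periods.

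The policies \(\pi^k\) and \(\pi^{k+1}\) differ only in step 1 at time \(k\). Assumption (i) applies to both, so we may condition on the state and reading at that time. For \(k<n\) we obtain
\[
V_\nu^n(\pi^{k+1})-V_\nu^n(\pi^k)=\int\Delta^{n-k}\,dm_k^{B'},
\]
where
\[
\Delta^n(s,j)=\bigl[1_{B'}(s)-1_B(s)\bigr]\Bigl[\sum_l\lambda_l(s)U_B^n(s,l)-U_B^n(s,j)\Bigr].
\]
Summing over \(k\) gives
\[
V_\nu^n(\pi_{B'})-V_\nu^n(\pi_B)=\sum_{k<n}\int\Delta^{n-k}\,dm_k^{B'} . \tag{3}
\]

Since \(|U_B^n(s,l)|\le D(s)\), the functions \(\Delta^n\) converge pointwise to the function \(\Delta\) formed in the same way from \(U_B\). They vanish outside finitely many cells. By (2) they are therefore bounded, \(m\)-almost everywhere, by a constant independent of \(n\).

By Lemma 3, the measures \(m_k^{B'}\) add up to the finite measure \(m\). Dominated convergence in \((k,s,j)\) shows that the right side of (3) tends to \(\int\Delta\,dm\). This integral is zero, because \(\sum_j\lambda_j(s)\Delta(s,j)=0\) for each \(s\). Q.E.D.

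**Lemma 5:** For each \(n\), the map \(I\mapsto V_\nu^n(\pi_{B(I)})\) is continuous on the product space \(\{0,1\}^{\mathbb N}\).

**Proof:** Let \(\pi'\) be the policy that tosses a fair coin \(\xi_l\in\{0,1\}\) at each time \(l\), resets the clock exactly when \(\xi_l=1\), and then takes step 2. For every \(B\),
\[
E_\nu^{\pi_B}R_k=2^{k+1}E_\nu^{\pi'}\bigl[R_k\,;\ \xi_l=1_B(X_l)\text{ for }l=0,\dots,k\bigr].
\]
If \(I_t\to I\), then for each \(s\) we have \(1_{B(I_t)}(s)=1_{B(I)}(s)\) for all large \(t\). Since \(E^{\pi'}_\nu|R_k|<\infty\), dominated convergence applies. Q.E.D.

**Theorem 6:** \(V_\nu(\pi)=V_\nu(\sigma^\infty)\). Consequently, policies with the same occupation measure have the same return.

**Proof:** By Lemma 5 and (ii), \(F(I)=V_\nu(\pi_{B(I)})\) is a pointwise limit of continuous functions on a compact metric space. By Baire's theorem, such a function has a point of continuity \(I_0\) [16, Theorem 24.14].

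By Lemma 4 and (1), \(F(I)=V_\nu(\pi)\) for every finite \(I\), and \(F(I)=V_\nu(\sigma^\infty)\) for every cofinite \(I\). Both families are dense in \(\{0,1\}^{\mathbb N}\). Both numbers therefore equal \(F(I_0)\).

Two policies with the same occupation measure \(\mu\) yield rules \(\sigma\) that agree \(\mu^S\)-almost everywhere. By Lemma 2 the corresponding stationary policies almost surely avoid the exceptional set, so they generate the same process. Q.E.D.

It remains to remove the randomization. The next lemma does not involve rewards.

**Lemma 7:** Let \(\mu\) be a finite occupation measure from \(\nu\). There are a standard Borel probability space \((\Omega,\Theta)\) and decision rules \(f_\omega\), jointly Borel in \((\omega,s)\), such that \(\mu=\int\mu_{f_\omega}\,\Theta(d\omega)\).

**Proof:** Let \(B_1,B_2,\dots\) be a countable algebra generating the Borel sets of \(S\). Put
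\[
z(s,a)=1-q(S|s,a),\qquad g_i(s,a)=1_{B_i}(s)-q(B_i|s,a)-\nu(B_i)z(s,a).
\]
Choose a Borel injection \(g_0:\Gamma\to[0,1]\). A Borel injection between standard Borel spaces is an isomorphism onto a Borel set [16, Corollary 15.2]. Hence \((g_0,g_1,\dots)\) identifies \(\Gamma\) with a Borel subset of the compact cube \(Y=[-1,1]^{\{0,1,\dots\}}\).

Let \(\mathcal M\) be the set of probability measures on \(Y\) under which the coordinates numbered \(1,2,\dots\) have mean zero. It is convex, compact and metrizable in the weak topology. A probability measure \(\omega\) carried by \(\Gamma\) belongs to \(\mathcal M\) exactly when
\[
\omega^S=c(\omega)\nu+\omega q,\qquad\text{where }c(\omega)=\int z\,d\omega .
\]
In that case Lemma 2 gives \(\omega=c(\omega)\mu_\tau\), where \(\tau\) is a randomized rule disintegrating \(\omega\). In particular \(c(\omega)>0\). Conversely, every finite occupation measure \(\mu'\) satisfies \(\int z\,d\mu'=1\), so \(\mu'/\mu'(\Gamma)\in\mathcal M\).

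Suppose that \(\omega=c(\omega)\mu_\tau\) is an extreme point of \(\mathcal M\). We claim that \(\tau(\cdot|s)\) is a unit mass for \(\omega^S\)-almost every \(s\). If not, some set \(C\) in a countable base of \(A\) satisfies \(0<\tau(C|s)<1\) on a Borel set \(G\) of positive measure. Choose \(k\) such that \(X_k\in G\) with positive probability under \(\tau^\infty\), and define
\[
\tau_\pm(da|s)=\bigl[1\pm\bigl(1_C(a)-\tau(C|s)\bigr)\bigr]\tau(da|s).
\]
Let \(\mu_\pm\) be the occupation measures of the policies that use \(\tau_\pm\) at time \(k\) and \(\tau\) at all other times. Then \(\mu_\tau=(\mu_++\mu_-)/2\). Both measures are finite, and extremality forces \(\mu_+\) to be a multiple of \(\mu_\tau\). Hence \(\tau\) disintegrates \(\mu_+\). But
\[
\mu_+(G\times C)-\int_G\tau(C|s)\,\mu_+^S(ds)
=E_\nu^{\tau^\infty}\bigl[\tau(C|X_k)(1-\tau(C|X_k));\,X_k\in G\bigr]>0 .
\]
This contradiction proves the claim.

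By Choquet's theorem, every point of a metrizable compact convex set in a locally convex space is the barycenter of a probability measure on its extreme points [21, section 3]. Thus \(\mu/\mu(\Gamma)=\int\omega\,\Theta_0(d\omega)\) for such a measure \(\Theta_0\) on \(\mathcal M\). The identity extends from continuous functions to Borel sets by a monotone class argument. Hence \(\Theta_0\) is carried by the Borel set \(\Omega\) of extreme points with \(\omega(\Gamma)=1\).

Disintegrate the probability measure \(\Theta_0(d\omega)\,\omega(ds,da)\) with respect to \((\omega,s)\), obtaining a Borel kernel \(\tau(da|\omega,s)\). Testing on a countable generating family of rectangles shows that \(\tau(\cdot|\omega,\cdot)\) disintegrates \(\omega\) for almost every \(\omega\). Let \(f_\omega(s)=a\) if \(\tau(\cdot|\omega,s)\) is the unit mass at a point \(a\in A_s\), and let \(f_\omega(s)=f_0(s)\) otherwise. This map is jointly Borel. By the claim and Lemma 2, \(\omega=c(\omega)\mu_{f_\omega}\) for almost every \(\omega\).

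Finally put \(\Theta(d\omega)=\mu(\Gamma)c(\omega)\Theta_0(d\omega)\). Its mass is \(\int z\,d\mu=1\), and it gives the required representation. Q.E.D.

We can now state the main result.

**Theorem 8:** Let \(\pi\) be any policy and \(\nu\) any initial distribution. There are a randomized rule \(\sigma\), decision rules \(f_\omega\) and a probability measure \(\Theta\), none depending on the rewards, such that the following hold for all rewards summable from every state and from \(\nu\).

a) \(\displaystyle V_\nu(\pi)=V_\nu(\sigma^\infty)=\int V_\nu(f_\omega^\infty)\,\Theta(d\omega)\).

b) For each such reward there is a decision rule \(f\) with \(V_\nu(f^\infty)\ge V_\nu(\pi)\).

c) For any \(N\) such rewards, an initial lottery among at most \(N+1\) nonrandomized stationary policies reproduces all \(N\) returns of \(\pi\).

Parts (a) and (b) remain true if an arbitrary Borel cost \(c\ge0\) is subtracted from the reward, the value \(-\infty\) then being allowed.

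**Proof:** Take \(\sigma\) from Theorem 6, and apply Lemma 7 to \(\mu_\pi\). The policy that draws \(\omega\) and follows \(f_\omega^\infty\) has occupation measure \(\mu_\pi\). Its return equals \(V_\nu(\pi)\) by Theorem 6, and it equals the integral in (a) by Lemma 1(b). This proves (a), and (b) follows.

The mean of an integrable random vector in \(\mathbb R^N\) lies in the convex hull of its range. Carathéodory's theorem therefore gives (c).

Subtracting \(c\) lowers the return of any policy \(\pi'\) by \(\int c\,d\mu_{\pi'}\). This term satisfies the identities in (a) by Lemmas 2 and 7 and Tonelli's theorem. Q.E.D.

The last assertion covers the general convergence condition, since that condition says exactly that \(r^+\) is summable.

Write \(V(\pi)\) for the function \(s\mapsto V_s(\pi)\), and define \(V^n(\pi)\) similarly. Call \(\pi\) *optimal* if \(V(\pi)\ge V(\pi')\) for every policy \(\pi'\).

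**Corollary 9:** If \(r\) is summable and \(\pi\) is optimal, then for each probability measure \(\eta\) on \(S\) there is a decision rule \(f\) with \(V(f^\infty)=V(\pi)\), \(\eta\)-almost everywhere. If \(S\) is countable, some \(f^\infty\) is optimal.

**Proof:** For each \(s\) and \(k\), \(\sup_{\pi'}E_s^{\pi'}|R_k|\) is finite, since otherwise a countable mixture would violate (i). Take the \(\eta\)-essential suprema over \(\pi'\) of \(E_s^{\pi'}|R_k|\), for each \(k\), and of \(\sup_n|V_s^n(\pi')|\). By Lemma 1(a) this gives countably many finite Borel functions \(h_i\).

By the Borel–Cantelli lemma, there are \(\epsilon_i>0\) with \(\sum_i\epsilon_ih_i<\infty\) almost everywhere. Let \(\nu\) have \(\eta\)-density proportional to \((1+\sum_i\epsilon_ih_i)^{-1}\). By dominated convergence, \(r\) is summable from \(\nu\), and \(V_\nu(\pi')=\int V(\pi')\,d\nu\) for every \(\pi'\).

The rule given by Theorem 8(b) satisfies both \(V(f^\infty)\le V(\pi)\) and \(\int V(f^\infty)\,d\nu\ge\int V(\pi)\,d\nu\). Equality therefore holds almost everywhere. For countable \(S\), let \(\eta\) charge every state. Q.E.D.

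## 3. Markov Renewal Decision Processes

Now let \(Q(ds'\times dt|s,a)\) be the joint substochastic law of the next state and the transition time. Rewards are received at the decision epochs \(0=T_0\le T_1\le\cdots\) and are discounted at an interest rate \(\theta>0\). Put \(T_k=\infty\) after the process stops. Policies may depend on past transition times. Summability is defined by (i) and (ii), with \(R_k\) replaced by \(e^{-\theta T_k}r(X_k,A_k)\).

Harrison uses Denardo's condition [5], which bounds the expected discount factor of a transition uniformly below one. We require only that the process be *regular*, meaning that \(T_k\to\infty\) almost surely for every policy and initial state, and that the given policy make a finite expected discounted number of decisions.

**Theorem 10:** In a regular process, Theorem 8 holds for every \(\pi\) and \(\nu\) such that \(E_\nu^\pi\sum_ke^{-\theta T_k}<\infty\).

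**Proof:** Stop the process with probability \(1-e^{-\theta t}\) after each transition of duration \(t\). Expected discounted rewards become ordinary expected rewards for the kernel
\[
q(B|s,a)=\int e^{-\theta t}\,Q(B\times dt|s,a).
\]
Given survival and the triple \((s,a,s')\), the duration has a fixed conditional law. The decision maker can therefore generate it privately, and the policies are of the kind allowed in section 2.

The probability of reaching the \(k\)th epoch is \(Ee^{-\theta T_k}\). Regularity thus gives (F1), and the remaining hypothesis is (F2). The proofs of section 2 now apply to \(q\). Q.E.D.

Under Denardo's condition, \(q=\beta p\) for a substochastic \(p\) and some \(\beta<1\). Both hypotheses of Theorem 10 are then automatic, and the next section applies as well.

## 4. Further Assumptions Giving an Optimal Policy

We return to discrete time. Summability alone does not ensure that the supremum of the returns is attained, as section 5 shows. Write \(pU(s,a)=\int U(t)\,p(dt|s,a)\).

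**Assumptions:**

(iii) The reward is summable when \(\beta\) is replaced by some \(\gamma\in(\beta,1)\).

(iv) Each \(A_s\) is compact. The functions \(r(s,\cdot)\) and \(p(B|s,\cdot)\) are continuous on \(A_s\) for every Borel \(B\). There are finite Borel functions \(M_k\ge0\) such that \(|r(s,a)|\le M_0(s)\), \(pM_k(s,a)\le M_{k+1}(s)\), and \(pM_k(s,\cdot)\) is continuous.

The functions \(M_k\) may grow with \(k\) at any rate.

Two standard facts will be used. First, if the \(A_s\) are compact and a Borel function on \(\Gamma\) is continuous in \(a\), then its maximum over \(A_s\) is attained by a decision rule [15, Theorem 2]. Second, under (iv), if \(U\) and \(W\) are Borel, \(|U|\le W\), and \(pW(s,\cdot)\) is finite and continuous, then \(pU(s,\cdot)\) is continuous. This follows from Fatou's lemma for setwise convergent measures, applied to \(W\pm U\).

For finite action sets, (iv) is a consequence of (i). Indeed, put \(M_0=\max_a|r|\) and \(M_{k+1}=\max_apM_k\). Each \(M_k\) is the expected undiscounted absolute reward at time \(k\) under some Markov policy, and so is finite.

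The next lemma constructs a bounding function in the manner of van Hee and Wessels [13]. It uses differences between policies where they use absolute rewards. Fix \(\alpha\in(\beta/\gamma,1)\), and let \(D_\gamma\) be the function of Lemma 1(a) for the discount factor \(\gamma\).

**Lemma 11:** Under (iii) and (iv), \(r\) is summable at \(\beta\), and
\[
|V^n(\pi)-V(\pi)|\le 2D_\gamma\,\frac{(\beta/\gamma)^n}{1-\beta/\gamma}\qquad\text{for all }\pi. \tag{4}
\]
There is a finite Borel function \(\varphi\ge0\) such that \(p\varphi(s,\cdot)\) is continuous and
\[
\beta\,p\varphi(s,a)\le\alpha\varphi(s),\qquad |V^n(\pi)-V^n(\pi')|\le\varphi\quad\text{for all }n,\pi,\pi'.
\]

**Proof:** Let \(e_k^\pi(s)\) be the expected undiscounted reward at time \(k\). Lemma 1(a) gives \(\gamma^k|e_k^\pi|\le2D_\gamma\), which proves summability and (4).

Define \(u_0=\max_ar\) and \(u_{k+1}=\max_apu_k\), and define \(l_k\) in the same way with minima. By induction these functions are Borel and bounded in absolute value by \(M_k\). Also \(l_k\le e_k^\pi\le u_k\) for every \(\pi\), and both bounds are attained by Markov policies. Hence \(|u_k|,|l_k|\le2D_\gamma\gamma^{-k}\), so
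\[
\varphi=\sum_{k\ge0}(\beta/\alpha)^k(u_k-l_k)
\]
is finite. It bounds all differences of \(n\)-period returns.

The inequality \(0\le p(u_k-l_k)(s,a)\le u_{k+1}(s)-l_{k+1}(s)\) gives \(\beta p\varphi\le\alpha\varphi\). It also shows that the series for \(p\varphi(s,\cdot)\), whose terms are continuous, converges uniformly on \(A_s\). Q.E.D.

The integral \(pV(\pi)\) need not exist, so we define the operators through differences. Fix a policy \(\pi_0\). The return from taking action \(a\) and then starting \(\pi_0\) is
\[
H(s,a)=r(s,a)+\sum_{k\ge0}\beta^{k+1}pe_k^{\pi_0}(s,a).
\]
The terms are continuous in \(a\), and \(l_{k+1}\le pe_k^{\pi_0}\le u_{k+1}\) makes the convergence uniform on \(A_s\). Thus \(H\) is Borel and continuous in \(a\).

Let \(\mathcal B\) be the set of Borel functions \(U\) with \(|U-V(\pi_0)|\le c\varphi\) for some constant \(c\). Let \(\rho(U,U')\) be the least \(c\ge0\) with \(|U-U'|\le c\varphi\). Then \((\mathcal B,\rho)\) is a complete metric space containing every \(V(\pi)\). For a decision rule \(g\), put
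\[
L_gU(s)=H(s,g(s))+\beta\,p\bigl[U-V(\pi_0)\bigr](s,g(s)),\qquad TU=\max_gL_gU .
\]
By the two facts above, one rule attains the maximum at all states. If \(H=r+\beta pV(\pi_0)\), as under Harrison's assumptions, these are the usual operators.

Let \((g,\pi)\) be the policy that uses \(g\) once and then starts \(\pi\). Dominated convergence, with \(\varphi\) as the bound, gives
\[
L_gV(\pi)=V(g,\pi). \tag{5}
\]

**Theorem 12:** Assume (iii) and (iv).

a) \(T\) is a contraction of modulus \(\alpha\) on \((\mathcal B,\rho)\). Its fixed point \(V^*\) is the optimal return, and there is a stationary optimal policy \(f^\infty\).

b) If \(V(g,\pi)\ge V(\pi)\), then \(V(g^\infty)\ge V(g,\pi)\). A policy \(\pi\) is optimal if and only if \(V(g,\pi)\le V(\pi)\) for every decision rule \(g\).

c) If \(g_0\) is any rule and \(L_{g_{n+1}}V(g_n^\infty)=TV(g_n^\infty)\) for all \(n\), then \(0\le V^*-V(g_n^\infty)\le\alpha^n\varphi\).

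d) The iterates \(v_0=0\), \(v_{n+1}=\max_a(r+\beta pv_n)\) converge to \(V^*\), with error at most the right side of (4).

**Proof:** By Lemma 11 and (5), each \(L_g\) is a monotone contraction of modulus \(\alpha\) from \(\mathcal B\) into itself, with fixed point \(V(g^\infty)\). Taking maxima shows that \(T\) is also a monotone contraction of modulus \(\alpha\).

a) Choose \(f\) with \(L_fV^*=TV^*=V^*\). Then \(V^*=V(f^\infty)\). For any \(g\) we have \(L_gV^*\le V^*\), and iteration gives \(V(g^\infty)\le V^*\). Theorem 8(b), applied at each state, extends this inequality to every policy.

b) If \(L_gV(\pi)\ge V(\pi)\), then \(L_g^nV(\pi)\) increases to \(V(g^\infty)\). If \(TV(\pi)\le V(\pi)\), then \(V^*=\lim T^nV(\pi)\le V(\pi)\), so \(\pi\) is optimal. The converse is immediate.

c) Since \(TV(g_n^\infty)\ge V(g_n^\infty)\), part (b) gives \(V(g_{n+1}^\infty)\ge TV(g_n^\infty)\). Hence \(V^*\ge V(g_n^\infty)\ge T^nV(g_0^\infty)\ge V^*-\alpha^n\varphi\).

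d) Backward induction gives \(v_n=\max_\pi V^n(\pi)\), and (4) applies. Q.E.D.

For finite action sets this gives an exact criterion. All returns are finite and a stationary optimal policy exists at every \(\beta<1\) if and only if the reward is summable at every \(\beta<1\).

Because Theorem 8 preserves several returns at once, constraints can also be added.

**Corollary 13:** Let \(S\) be countable and the action sets finite, and let the rewards \(r^0,\dots,r^N\) satisfy (iii). Consider maximizing the return of \(r^0\) from a state \(s\), subject to lower bounds on the other \(N\) returns. If this problem is feasible, it is solved by a randomized stationary policy. It is also solved by a lottery among at most \(N+1\) nonrandomized stationary policies.

**Proof:** The policies form a countable product of simplices, which is compact. For each reward, \(e_k^\pi(s)\) is continuous in \(\pi\), by induction on \(k\) and dominated convergence with the bound \(M_k\). By (4) each return is continuous, so an optimal feasible policy exists.

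Theorem 8(a) replaces this policy by a randomized stationary one, and Theorem 8(c) replaces it by a finite lottery. Optimizing the weights of that lottery is a linear program with \(N\) inequalities and one equation. A basic optimal solution has at most \(N+1\) positive weights. Q.E.D.

## 5. Remarks and Examples

**Earlier conditions.** Under the assumptions of [11, section 2], the expected absolute reward at time \(k\) is at most \(\max_a|r(s,a)|+kd\) under every policy, where \(d\) is Harrison's constant. So (iii) holds for every \(\gamma\in(\beta,1)\), and Theorem 12 yields his Theorem 10, with any modulus \(\alpha\in(\beta,1)\).

The weighted-norm conditions \(|r|\le w\), \(pw\le\lambda w\), \(\beta\lambda<1\) also imply (iii). So do the assumptions of [11, section 4], provided the expectations exist in the sense of (i). In that case \(u_k\le u_0+kd\), \(l_k\ge l_0-kd\), and \(u_0-l_0\) is bounded. Hence \(\varphi\) is bounded and convergence in \(\rho\) is uniform.

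**Infinite gains and losses.** Let \(S=\mathbb R\), \(A=[-1,1]\), and, before discounting,
\[
X_{k+1}=X_k+A_k+(1+X_k^2)\xi_k,
\]
where the \(\xi_k\) are independent standard normal variables. Let \(r(s,a)=s+u(s,a)\), with \(u\) bounded and continuous. All moments are finite and \(|e_k^\pi(s)|\le|s|+k+\sup|u|\). Thus (iii) holds, and (iv) holds with polynomials \(M_k\).

On the other hand,
\[
E|X_{k+1}|\ge\sqrt{2/\pi}\,\bigl(1+(E|X_k|)^2\bigr),
\]
so \(E|X_k|\) grows faster than any geometric sequence. Since \(EX_k=O(k)\), the integral of \(r\) against every occupation measure has the form ∞ − ∞. This example can still be treated by a translation as in [19]. The next cannot.

**A summable reward that cannot be reduced to the general convergence condition.** The state records a position and a counter \(t\), which starts at zero and increases by one each period. From position \(k=1,2,\dots\) one may move to \(k+1\) or enter a corridor with cells \(0,\dots,2k^2\). In a corridor one may stay, or advance one cell if another remains. Successive advances in corridor \(k\) pay \(\beta^{-t}/k\) and \(-\beta^{-t}/k\) alternately, and all other rewards are zero. From any given state, the discounted partial sums are uniformly bounded and are eventually constant on every path. The reward is therefore summable.

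Suppose that another reward, satisfying the general convergence condition, gave the same returns from position 1 up to an additive constant. Let \(V^+\) and \(V^-\) be its discounted gains and losses along a path. Both are lower semicontinuous, and \(V^+\) is bounded, since otherwise a mixture of paths would have infinite expected gains.

Take a path \(w\) that rests forever in a nonfinal cell of corridor \(k\), and let \(w_t\) make one more advance at time \(t\). Then \(w_t\to w\). If the cell is even, the return increases by \(1/k\), and lower semicontinuity of \(V^-\) gives
\[
\liminf_t V^+(w_t)\ge V^+(w)+1/k.
\]
If the cell is odd, we still have \(\liminf_t V^+(w_t)\ge V^+(w)\). A path that crosses the corridor slowly enough thus has \(V^+\ge k-1\). Since \(k\) is arbitrary, this contradicts boundedness.

**The roles of (iii) and of randomization.** In the familiar stopping problem on \(\{1,2,\dots\}\), one may move from \(n\) to \(n+1\) without reward, or stop and receive \(\beta^{-n}(1-1/n)\). The reward is summable at \(\beta\), but no policy is optimal. Hence \(\gamma\) cannot be taken equal to \(\beta\) in (iii).

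If stopping pays \(n!\) instead, every nonrandomized policy has a finite return at every discount factor, yet these returns are unbounded. Hence (iii) cannot be restricted to nonrandomized policies.

**Convergence cannot be replaced by boundedness.** From the initial state, the process moves with equal probabilities into an uncontrolled chain or to a state \(x\). The chain pays \((-1/\beta)^k\) at each time \(k\ge3\). At \(x\) one may wait, or enter a second chain whose successive rewards are \(-(-1/\beta)^3,-(-1/\beta)^4,\dots\). All other rewards are zero. From each state the \(n\)-period returns are uniformly bounded.

Waiting exactly once makes the two chains cancel, so that every \(n\)-period return is zero. Now consider a stationary policy that waits with probability \(w\). Its expected discounted reward through time \(k\), as \(k\to\infty\) along odd values, tends to
\[
\tfrac12\Bigl[-1+\sum_{t=2,4,\dots}(1-w)w^{t-1}\beta^{t-2}\Bigr]\le-\tfrac14 .
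\]
Theorem 8 therefore fails if (ii) is weakened to boundedness and the return is defined as a lower limit.

## REFERENCES

[1] E. Altman, *Constrained Markov Decision Processes*, Chapman & Hall/CRC, 1999.

[2] D. Blackwell, "Discounted dynamic programming," *Ann. Math. Statist.* 36 (1965), 226–235.

[3] V. I. Bogachev, *Measure Theory*, Vol. I, Springer, 2007.

[4] V. S. Borkar, "A convex analytic approach to Markov decision processes," *Probab. Theory Related Fields* 78 (1988), 583–602.

[5] E. V. Denardo, "Contraction mappings in the theory underlying dynamic programming," *SIAM Review* 9 (1967), 165–177.

[6] C. Derman and R. E. Strauch, "A note on memoryless rules for controlling sequential control processes," *Ann. Math. Statist.* 37 (1966), 276–278.

[7] F. Dufour and A. Genadot, "On the expected total reward with unbounded returns for Markov decision processes," arXiv:1712.07874.

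[8] E. A. Feinberg, "On stationary strategies in Borel dynamic programming," *Math. Oper. Res.* 17 (1992), 392–397.

[9] E. A. Feinberg, "Total reward criteria," Chapter 6 of *Handbook of Markov Decision Processes*, Kluwer, 2002.

[10] E. A. Feinberg and U. G. Rothblum, "Splitting randomized stationary policies in total-reward Markov decision processes," *Math. Oper. Res.* 37 (2012), 129–153.

[11] J. M. Harrison, *Countable State Discounted Markovian Decision Processes with Unbounded Rewards*, Technical Report No. 128, Stanford University, 1970.

[12] J. M. Harrison, "Discrete dynamic programming with unbounded rewards," *Ann. Math. Statist.* 43 (1972), 636–644.

[13] K. M. van Hee and J. Wessels, "Markov decision processes and strongly excessive functions," *Stochastic Process. Appl.* 8 (1978), 59–76.

[14] O. Hernández-Lerma and J. B. Lasserre, *Further Topics on Discrete-Time Markov Control Processes*, Springer, 1999.

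[15] C. J. Himmelberg, T. Parthasarathy and F. S. Van Vleck, "Optimal plans for dynamic programming problems," *Math. Oper. Res.* 1 (1976), 390–394.

[16] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.

[17] S. A. Lippman, "On dynamic programming with unbounded rewards," *Management Sci.* 21 (1975), 1225–1233.

[18] Q. Ma, J. Stachurski and A. A. Toda, "Unbounded dynamic programming via the Q-transform," arXiv:2012.00219.

[19] J. A. E. E. van Nunen and J. Wessels, "A note on dynamic programming with unbounded rewards," *Management Sci.* 24 (1978), 576–580.

[20] C. Peng, J. Stachurski and C.-H. Yeh, "A general theory of dynamic programming under long run discount conditions," arXiv:2612.38181.

[21] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed., Springer, 2001.

[22] A. Piunovskiy and Y. Zhang, "Extreme occupation measures in Markov decision processes with an absorbing state," *SIAM J. Control Optim.* 62 (2024).

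[23] J. P. Rincón-Zapatero, "Existence and uniqueness of solutions to the Bellman equation in stochastic dynamic programming," *Theoretical Economics* 19 (2024).

[24] M. Schäl, "Conditions for optimality in dynamic programming and for the limit of n-stage optimal policies to be optimal," *Z. Wahrsch. Verw. Gebiete* 32 (1975), 179–196.

[25] J. van der Wal, "On stationary strategies in countable state total reward Markov decision processes," *Math. Oper. Res.* 9 (1984), 290–300.

[26] H. von Weizsäcker and G. Winkler, "Integral representation in the set of solutions of a generalized moment problem," *Math. Ann.* 246 (1979), 23–32.

[27] J. Wessels, "Markov programming by successive approximations with respect to weighted supremum norms," *J. Math. Anal. Appl.* 58 (1977), 326–335.
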